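# Permutation Tests for Classification with Arbitrarily Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which families of classifiers admit a distribution-free test for better-than-chance accuracy when the number of classes is unrestricted. Such a test exists if and only if the family cannot fit every rearrangement of the labels on arbitrarily large balanced data sets. Whenever any test succeeds, the permutation test based on the training error succeeds. The condition is strictly weaker than learnability. The permutation test based on cross-validation is not universal in this sense: some learning algorithm makes it succeed exactly when the family is, in addition, list learnable. The main step is a polynomial bound on the training accuracy under permutation. It does not depend on the number of classes, and its exponent is optimal.

**Keywords:** Multi-class classification, Permutation testing, Cross-validation, List learning, Hypergraph containers.

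## 1. Introduction

The accuracy of a classifier in a small study is often reported with a p-value. The labels are shuffled, training is repeated, and the observed accuracy is ranked among the shuffled ones. Golland et al. (2005) analyzed this procedure for two classes. They found that the training error on permuted labels concentrates at the chance level exactly when the family of classifiers has finite VC dimension. For two classes, then, significance and learnability are governed by the same condition. They left the multi-class problem open.

Little changes if the number of classes is fixed. In identification tasks, however, one asks which stimulus or which subject produced a measurement, and there may be as many classes as examples. Three questions then arise. When can any test confirm that some classifier in the family beats chance? Does the permutation test do so? Should its statistic be the training error or the cross-validation error?

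We answer all three questions using a combinatorial parameter that we call the permutation dimension.

- A distribution-free test exists if and only if this dimension is finite. In that case the permutation test based on the training error is such a test (Theorem 10).
- The permutation test based on cross-validation can be made to work if and only if the family is also list learnable (Theorem 11). Thus there are families for which the training error detects every signal, while cross-validation fails for every learning algorithm.
- Finite dimension forces a polynomial rate. We find the exact worst-case exponent for the permutation procedure, and show that no test lowers the resulting sample size exponent by more than one (Theorems 5 and 12).

Section 2 describes the tests and defines the dimension. Section 3 applies the results to examples. Section 4 contains the theorems and their proofs, and Section 5 lists open problems.

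### 1.1 Related work and some history

The power of classifier-based tests has been studied for Gaussian and elliptical populations by Kim et al. (2021), and for several nonparametric models by Gerber et al. (2023). These works concern two classes. Also for two classes, Vadhan (2017) and Kothari and Livni (2018) showed that telling structured labels from random ones is equivalent to learning. Our results show that no such equivalence holds for tests of independence with arbitrarily many classes.

Multi-class learnability is governed by the dimension of Natarajan (1989) when the label set is finite. In general it is governed by the DS dimension (Daniely and Shalev-Shwartz, 2014; Brukhim et al., 2022). Charikar and Pabbaraju (2023) extended this characterization to learners that output a short list of labels.

Holzman et al. (2026) characterized the families of events whose probabilities can be estimated uniformly under distributions that are close to products in a weak sense. Their condition bounds the VC dimension along axis-parallel lines. They also showed, using graphs of permutations, that empirical averages can fail under this condition. Their condition does not suffice for our problem (Section 3.3). In combinatorics, the case of permutation dimension one corresponds to the reverse-free families counted by Cibulka (2013).

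Our main tool is the container method of Balogh et al. (2015) and Saxton and Thomason (2015). The construction in Lemma 6 is a Poisson version of the one in Theorem B of Campos and Samotij (2024). The sampling scheme in Lemma 7 is a weighted form of the common-neighborhood count of Kővári et al. (1954).

## 2. Permutation Tests for Multi-Class Classification

Let $\mathcal C$ be a nonempty family of maps $c:\mathcal X\to\mathcal Y$. We take $\mathcal X$ and $\mathcal Y$ countable to avoid questions of measurability. The data $S=(x_i,y_i)_{i=1}^l$ are i.i.d. from a distribution $P$, and the null hypothesis is that $x$ and $y$ are independent.

For a permutation $\pi$ of $[l]=\{1,\dots,l\}$, write $S^\pi=(x_i,y_{\pi(i)})_{i=1}^l$. The p-value of a statistic $T$ is the fraction of $\pi$ with $T(S^\pi)\ge T(S)$. Rejecting when it is at most $\alpha$ gives a test of level $\alpha$. We consider two kinds of statistic.

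- The *training accuracy* is $A(S)=\max_{c\in\mathcal C}\frac1l\#\{i:c(x_i)=y_i\}$.
- A *cross-validated accuracy* is the average hold-out accuracy of a learning algorithm over a fixed finite collection of splits of $[l]$. The algorithm may use a random seed and may output classifiers outside $\mathcal C$. This covers single splits, repeated splits and leave-one-out.

The chance level is $p(P)=\max_aP(y=a)$, and $\hat p(S)$ is its empirical version. We call $P$ an *$\varepsilon$-alternative* if some $c\in\mathcal C$ has $P(c(x)=y)\ge p(P)+\varepsilon$. It is *noise-free* if some $c\in\mathcal C$ has accuracy one.

**Definition 1** *A collection of tests* detects *$\mathcal C$ if, for all $\varepsilon,\alpha,\beta\in(0,1)$, it contains a test of level $\alpha$, on some number of examples, with power at least $1-\beta$ against every $\varepsilon$-alternative.*

The extent to which $\mathcal C$ can overfit permuted labels is measured by
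$$\Delta_l=\sup_{|S|=l}\big[\mathbb E_\pi A(S^\pi)-\hat p(S)\big].$$

**Definition 2** *A data set of size $m$ is* balanced *if no label occurs more than $\lceil m/2\rceil$ times. The* permutation dimension *of $\mathcal C$ is the supremum of the sizes of balanced data sets $S$ with $A(S^\pi)=1$ for every $\pi$.*

For two classes and VC dimension $V$, this dimension lies between $V$ and $2V+1$. We also need the following notion from Charikar and Pabbaraju (2023).

**Definition 3** *Points $x_1,\dots,x_m$ are $k$-DS shattered if there is a finite nonempty set $\mathcal B$ of label vectors, realized by $\mathcal C$ on these points, with the following property. For each $b\in\mathcal B$ and each $i$, at least $k$ members of $\mathcal B$ differ from $b$ exactly in coordinate $i$. The $k$-DS dimension is the supremum of such $m$.*

They prove that the $k$-DS dimension is finite if and only if $\mathcal C$ is $k$-list learnable. This means that, for each error and confidence, there is a sample size at which some algorithm attains them for every noise-free $P$. The algorithm outputs $k$ labels for each $x$, and it errs when $y$ is not among them. The case $k=1$ is ordinary learnability.

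## 3. Application of the Test

We illustrate the results of Section 4 on three kinds of family.

### 3.1 Ordered labels

Let $\mathcal C$ consist of the nondecreasing maps $\mathbb N\to\mathbb N$. No two points can receive two distinct labels in both orders, so the permutation dimension is one. Every $k$-DS dimension is infinite: let the $i$th point choose its label from the $i$th of a sequence of consecutive blocks of $k+1$ integers. Hence the training accuracy detects this family and cross-validation does not. In particular, concentration under permutation no longer implies generalization.

A related family starts from fixed scores $f(x,a)$ on a finite label set. It predicts $\arg\max_a[f(x,a)+b_a]$, with free offsets $b_a$ and ties broken in a fixed order. Comparing $f(x,a)-f(x,a')$ at two points shows that the permutation dimension is again one. The bound of Theorem 5 therefore holds for all scores and all numbers of classes at once.

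### 3.2 Choosing from a pair

Let $\mathcal X$ be the two-element subsets of $\mathbb N$, and let $\mathcal C$ contain every map with $c(x)\in x$. Distinct points share at most one possible label, so the permutation dimension is one. The family is trivially 2-list learnable, but its 1-DS dimension is infinite. Both statistics detect it, although it cannot be learned.

### 3.3 Nearest prototypes

On $\mathcal X=\mathbb Z$, let a classifier place finitely many prototypes with distinct labels from $\mathbb N$ and predict by the nearest one. Each class is an interval, so the condition of Holzman et al. holds. Yet every assignment of distinct labels to distinct points is realized. The permutation dimension is infinite, and no test detects the family.

### 3.4 Summary

| Family | Learnable | Detected by cross-validation | Detected by training accuracy |
|---|---|---|---|
| Two classes, finite VC dimension | yes | yes | yes |
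| Choosing from a pair | no | yes | yes |
| Nondecreasing maps | no | no | yes |
| Nearest prototypes | no | no | no |

## 4. A Theoretical Analysis of the Permutation Procedure

Section 4.1 bounds $\Delta_l$, and Section 4.2 relates $\Delta_l$ to power. Sections 4.3 and 4.4 give the two characterizations. Section 4.5 proves lower bounds. The letter $K$ denotes a constant that may change from line to line.

We use two known inequalities for a uniformly random permutation $\pi$ of $[l]$. First, suppose that a transposition changes $G(\pi)$ by at most $2/l$. Azuma's inequality gives (Maurey, 1979)
$$\mathbb P(G-\mathbb EG\ge u)\le e^{-lu^2/8}.\tag{1}$$
Second, for $D\subset[l]^2$ let $N_\pi(D)=\#\{i:(i,\pi(i))\in D\}$. Proposition 1.1 of Chatterjee (2007) gives
$$\mathbb P\Big(\big|N_\pi(D)-|D|/l\big|\ge u\Big)\le2\exp\Big(-\frac{u^2}{4|D|/l+2u}\Big).\tag{2}$$

### 4.1 Concentration with arbitrarily many classes

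**Definition 4** *Let $t\ge s\ge2$ and $d\ge2$. A* wide board *is a sequence of $s$ points with $t$ distinct labels. Its assignments are the injective ways of giving these labels to the points. A* narrow board *is a sequence of $d$ points with two distinct labels. Its assignments are all $2^d$ ways of giving these labels to the points. The family $\mathcal C$ has* type $(s,t,d)$ *if every board of either kind has an assignment that no $c\in\mathcal C$ realizes.*

A family with permutation dimension less than $m$, where $m\ge2$, has type $(m,m,m)$.

**Theorem 5** *If $\mathcal C$ has type $(s,t,d)$, then for all $l\ge2$*
$$\Delta_l\le K\Big(\frac{\log l}{l}\Big)^{1/(s+2)},$$
*where $K$ depends only on $s$, $t$ and $d$.*

**Remark** The theorem is one-sided, and it does not follow from a uniform law of large numbers. Consider the classifiers that give one common label to an arbitrary set of points, and give every other point a label of its own. They have type $(2,2,2)$, but their accuracies do not converge uniformly, even under independence. The proof must therefore separate the freedom to use one label from the freedom to choose between labels.

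We need three lemmas. The first covers a family of sets by a small number of containers.

**Lemma 6** *Let $\mu$ be a measure of total mass at most one on a finite set $V$. Let $\mathcal M$ be a family of subsets of $V$ that is closed under taking subsets. Let $m\ge1$ and $\delta\in(0,1)$. There are sets $C(F)\subset V$, indexed by $F\in\mathcal M$, with the following properties.*

*(a) Every $I\in\mathcal M$ has a subset $F$ with $|F|\le m/\delta$ and $I\subset C(F)$.*

*(b) Let $\tau$ be a random $n$-tuple of elements of $C(F)$, and let $E$ be an event. Suppose that for every nonempty $J\subset[n]$ and every $v_J\in V^J$,*
$$\mathbb P(E,\ \tau_J=v_J)\le B\,m^{|J|-1}\prod_{i\in J}\mu(v_i).\tag{3}$$
*Then $\mathbb P(E,\ \{\tau_1,\dots,\tau_n\}\notin\mathcal M)\le n(n+1)^nB\delta$.*

**Proof** Let $U$ be a configuration with an independent Poisson number of particles, of mean $m\mu(v)$, at each $v\in V$. Define
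$$\varphi(F)=\mathbb P(F\cup\operatorname{supp}U\in\mathcal M),\qquad C(F)=\{v:\varphi(F\cup\{v\})>(1-\delta)\varphi(F)\}.$$
For $F\in\mathcal M$ we have $\varphi(F)\ge\mathbb P(U\text{ is empty})\ge e^{-m}$. Start from $F=\emptyset$ and add an element of $I\setminus C(F)$ as long as one exists. Each step multiplies $\varphi(F)$ by at most $e^{-\delta}$. This proves (a).

For (b), let $U'$ have the law of $U$ conditioned on the decreasing event $F\cup\operatorname{supp}U\in\mathcal M$. By Harris's inequality, $U'$ is stochastically smaller than $U$. By Strassen's theorem, we may obtain $U'$ from $U$ by deleting particles. The Poisson size-bias identity gives
$$\mathbb EU'(v)=m\mu(v)\,\varphi(F\cup\{v\})/\varphi(F).$$
Hence the expected number of deleted particles located in $C(F)$ is at most $\delta m$.

For $v\in V^n$, let $w(v)=\mathbb P(E,\tau=v)$ if $\{v_1,\dots,v_n\}\notin\mathcal M$, and $w(v)=0$ otherwise. We must bound $b=\sum_vw(v)$. Give each ordered $n$-tuple of distinct particles of $U$, with locations $v$, the weight $w(v)/\prod_i(m\mu(v_i))$. By the formula for Poisson factorial moments, the expected total weight is $b$.

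Since $\operatorname{supp}U'\in\mathcal M$, every tuple of positive weight contains a deleted particle located in $C(F)$. Let $L_u$ be the total weight of the tuples containing the particle $u$. The Cauchy–Schwarz inequality gives
$$b^2\le\delta m\;\mathbb E\sum_uL_u^2 .$$

The sum $\sum_uL_u^2$ is at most $n$ times the sum, over ordered pairs of intersecting tuples, of the product of their weights. Classify the pairs by the bijection $J\to J'$ between the positions of their shared particles. There are at most $(n+1)^n$ such patterns. Write $w_J$ for the marginals of $w$. By factorial moments and (3), each pattern contributes in expectation
$$\sum_{v_J}\frac{w_J(v_J)\,w_{J'}(v_J)}{\prod_{i\in J}(m\mu(v_i))}\le\frac{bB}{m}.$$
Thus $b^2\le n(n+1)^nB\delta\,b$. □

The second lemma constructs random boards whose assignments satisfy a bound of the form (3). We regard an assignment as a tuple of *cells* (point, label). Marginals and conditionals of a distribution are denoted by the same letter as the distribution.

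**Lemma 7** *Let $\rho$ and $\nu$ be distributions on finite sets of points and labels. Let $Q$ be a distribution on cells with $Q\le\Lambda\,\rho\times\nu$ and $Q(a\mid x)\le1/2$ for all $x,a$. There are a random sequence of points and labels, and an event $E$ with $\mathbb P(E)\ge1/8$, such that on $E$ they form a board of one fixed kind. All its cells lie in the support of $Q$, and each of its assignments $\tau$ satisfies*
$$\mathbb P(E,\ \tau_J=v_J)\le8M^{|J|-1}\prod_{i\in J}Q(v_i),\qquad M=K\Lambda^{s+1},$$
*for all nonempty $J$ and all $v_J$. Here $K$ depends only on $s$, $t$ and $d$.*

**Proof** Note that $\Lambda\ge1$. Put $H=64t\Lambda$ and $\theta=t^{-2}H^{-s}$. Call a label $a$ *light* if $\nu(a)\le\theta$.

*Case 1: the light labels have $Q$-mass at least $1/8$.* Let $Q_1\le8Q$ be $Q$ conditioned on a light label. Draw a label $a_1$ from $Q_1$, and then draw $x_1,\dots,x_s$ independently from $Q_1(\cdot\mid a_1)$. Let $r(\mathbf x)$ be the law of $\mathbf x=(x_1,\dots,x_s)$, and let $r(\cdot\mid\mathbf x)$ be the conditional law of $a_1$. Draw $a_2,\dots,a_t$ independently from $r(\cdot\mid\mathbf x)$. Given $\mathbf x$, all $t$ labels are then i.i.d., and every cell $(x_i,a_j)$ has law $Q_1$.

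Call $a$ *regular* if $Q_1(a)\ge\nu(a)/(8t)$. Call $\mathbf x$ *regular* if $r(\mathbf x)\ge\frac18\prod_i\rho(x_i)$. With probability at least $3/4$, both $\mathbf x$ and all the $a_j$ are regular. For regular $a$ we have $Q_1(u\mid a)\le H\rho(u)$ at every point $u$. Hence, for regular $a$ and $\mathbf x$ and any $i$,
$$r(a\mid\mathbf x)=\frac{Q_1(x_i,a)\prod_{k\ne i}Q_1(x_k\mid a)}{r(\mathbf x)}\le8H^{s-1}\frac{Q_1(x_i,a)}{\rho(x_i)}.\tag{4}$$
The right side is at most $64\Lambda H^{s-1}\theta\le t^{-2}$. Let $E$ be the event that everything is regular and the labels are distinct. Then $\mathbb P(E)\ge\frac34-\binom t2t^{-2}\ge\frac14$.

By symmetry it suffices to treat $\tau_i=(x_i,a_i)$ and $J=[j]$. Let $v_i=(u_i,b_i)$, where we may assume that each $b_i$ is regular. The probability to be bounded is at most
$$\sum Q_1(u_1,b_1)\prod_{i=2}^sQ_1(u_i\mid b_1)\prod_{i=2}^jr(b_i\mid\mathbf u),$$
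summed over those $u_{j+1},\dots,u_s$ that make $\mathbf u$ regular. For $2\le i\le j$, (4) gives
$$Q_1(u_i\mid b_1)\,r(b_i\mid\mathbf u)\le8H^sQ_1(v_i).$$
The factors with $i>j$ sum to at most one. The total is therefore at most $8(64H^s)^{j-1}\prod_{i\le j}Q(v_i)$.

*Case 2: the light labels have $Q$-mass less than $1/8$.* Draw a point $x_1$ from $Q$, and draw $a,b$ independently from $Q(\cdot\mid x_1)$. Let $\kappa$ be the law of $(a,b)$. Draw $x_2,\dots,x_d$ independently from the conditional law of $x_1$, which is
$$\kappa(u\mid a,b)=Q(u,a)\,Q(b\mid u)/\kappa(a,b).$$
Every cell $(x_i,a)$ or $(x_i,b)$ has law $Q$. Let $E$ be the event that

- $a\ne b$;
- neither label is light;
- $\kappa(a,b)\ge\nu(a)\nu(b)/16$;
- $Q(x_i)\ge\rho(x_i)/(16d)$ for all $i$.

These conditions fail with probabilities at most $\frac12$, $\frac14$, $\frac1{16}$ and $\frac1{16}$, so $\mathbb P(E)\ge\frac18$. For values allowed by $E$ we have $Q(b\mid u)\le16d\Lambda\nu(b)$. Therefore
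$$\kappa(u\mid a,b)\le(256d\Lambda/\theta)\,Q(u,a),$$
and the same bound holds with $Q(u,b)$ on the right. Use the exact law $Q$ for one cell of $\tau_J$, and this bound for the others. This gives $(256d\Lambda/\theta)^{|J|-1}\prod_{i\in J}Q(v_i)$.

In both cases we may take $M=256d\Lambda t^2H^s$. □

Now fix a data set $S$ of size $l\ge2$. Let $\rho$ be uniform on $[l]$, and let $\nu$ be the empirical distribution on the set $\mathcal L$ of observed labels. Let $\mathcal M$ consist of the sets $I\subset[l]\times\mathcal L$ for which some $c\in\mathcal C$ has $c(x_i)=a$ for all $(i,a)\in I$.

For $C\subset[l]\times\mathcal L$ with rows $C_i=\{a:(i,a)\in C\}$, define
$$w_C(i,a)=\rho(i)\min\{\nu(a),\,\nu(C_i\setminus\{a\})\}\quad\text{for }(i,a)\in C.$$
Set $w_C=0$ outside $C$, and let $W(C)$ be the total weight. The weights increase with $C$ and are at most $\rho\times\nu$.

In each row the minimum truncates at most one label, namely a label that holds more than half of the row's mass. Its weight is reduced to the total weight of the others. So no cell carries more than half of its row's weight, and
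$$(\rho\times\nu)(C)\le\hat p(S)+W(C).\tag{5}$$

**Lemma 8** *Let $\mathcal C$ have type $(s,t,d)$. Let $0<\eta\le1$ and $W(C)\le2\eta$. There are at most $\exp(K\eta^{-(s+1)}\log l)$ sets $C'\subset C$, each with $W(C')\le\eta$, such that every $I\in\mathcal M$ contained in $C$ is contained in one of them.*

**Proof** Take $M$ from Lemma 7 with $\Lambda=1/\eta$, and let $n=\max(s,d)$. Apply Lemma 6 with
$$\mu=\frac{w_C}{2\eta},\qquad m=2M,\qquad \delta^{-1}=256\,(t^s+2^d)\,n(n+1)^n .$$
Use the sets $C'=C\cap C(F)$ with $|F|\le m/\delta$. There are at most $(l^2+1)^{m/\delta}$ of them, and Lemma 6(a) gives the covering property.

Suppose that one of them has $W(C')>\eta$. Then $Q=w_{C'}/W(C')$ satisfies the hypotheses of Lemma 7. It is supported in $C(F)$, and $Q\le2\mu$. Each assignment of the resulting random board therefore satisfies (3) with $B=16$.

There are at most $t^s+2^d$ assignments. By Lemma 6(b), the probability that $E$ holds and some assignment is outside $\mathcal M$ is at most $1/16$. Since $\mathbb P(E)\ge1/8$, some board has all its assignments realized by $\mathcal C$. This contradicts the type of $\mathcal C$. □

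**Proof of Theorem 5** Let $\eta_j=2^{-j}$. Let $j^*\ge0$ be the largest $j$ with $\eta_j^{s+2}\ge(\log l)/l$. Start from $C_0=[l]\times\mathcal L$ and apply Lemma 8 repeatedly. This gives a tree of nested sets, in which a node $C_j$ at depth $j$ has $W(C_j)\le\eta_j$. There are at most $e^{h_j}$ nodes at depth $j$, where $h_j=K\eta_j^{-(s+1)}\log l$. Every $I\in\mathcal M$ lies in a node at depth $j^*$.

By (5), the set $\hat C_j=\{(i,k):(i,y_k)\in C_j\}\subset[l]^2$ has at most
$$n_j=\min\{l^2,\lfloor l^2(\hat p+\eta_j)\rfloor\}$$
elements. Put $D_0=[l]^2$. Going down the tree, choose for each node a set $D_j$ with $\hat C_j\subset D_j\subset D_{j-1}$ and $|D_j|=n_j$. Then $|D_{j-1}\setminus D_j|\le2\eta_jl^2$.

The function $Z(D)=N_\pi(D)/l-|D|/l^2$ is additive and vanishes on $D_0$. The examples that any one classifier labels correctly all lie in a single set $D_{j^*}$. Hence
$$A(S^\pi)\le\hat p+\eta_{j^*}+\sum_{j=1}^{j^*}\max|Z(D_{j-1}\setminus D_j)|,$$
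where the $j$th maximum is over the nodes at depth $j$. By (2), a union bound and integration, this maximum has expectation at most $K(\sqrt{\eta_jh_j/l}+h_j/l)$. Both terms grow geometrically in $j$, and both are at most $K\eta_{j^*}$ at $j=j^*$. Thus $\mathbb E_\pi A(S^\pi)\le\hat p+K\eta_{j^*}$. Finally, $\eta_{j^*}\le2((\log l)/l)^{1/(s+2)}$. □

### 4.2 Relating power to concentration

**Proposition 9** *The following hold for every family $\mathcal C$, with an absolute constant $K$.*

*(a) Suppose that $\Delta_l\le2\varepsilon/3$ and $l\ge K\varepsilon^{-2}\log(2/(\alpha\beta))$. Then the level-$\alpha$ permutation test based on $A$ has power at least $1-\beta$ against all $\varepsilon$-alternatives.*

*(b) Suppose that some test on $n$ examples has level $1/4$ and power $3/4$ against all $\varepsilon$-alternatives. Then $\Delta_l\le\varepsilon+5/\sqrt l$ for all $l\ge3n^2$.*

**Proof** (a) The Euclidean distance between the empirical and true label frequencies has mean at most $l^{-1/2}$. By the bounded differences inequality and Hoeffding's inequality, with probability at least $1-\beta$ we have both
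$$\hat p(S)\le p(P)+\varepsilon/12\qquad\text{and}\qquad A(S)\ge p(P)+11\varepsilon/12.$$
On this event $A(S)\ge\mathbb E_\pi A(S^\pi)+\varepsilon/6$. By (1), the p-value is at most $e^{-l\varepsilon^2/288}\le\alpha$.

(b) We use the usual birthday argument. Suppose that a data set $S$ violates the bound, and let $P_\pi$ be the empirical distribution of $S^\pi$. By (1), $P_\pi$ is an $\varepsilon$-alternative for at least $95\%$ of all $\pi$. Draw $\pi$ at random, and then draw $n$ examples from $P_\pi$. The test rejects with probability at least $0.71$.

These examples are $(x_{i_k},y_{\pi(i_k)})$, with independent uniform indices $i_k$. Compare them with the null sample $(x_{i_k},y_{j_k})$, where the $j_k$ are also independent and uniform. The two laws agree when the $i_k$ are conditioned to be distinct, and likewise the $j_k$. Their total variation distance is therefore at most $n^2/l\le1/3$. The rejection probability is then at most $1/4+1/3<0.71$, a contradiction. □

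Thus, for each individual family, if any test succeeds at margin $\varepsilon$ with $n$ examples, the permutation test succeeds at margin $2\varepsilon$ with $O(n^2+\varepsilon^{-2})$ examples, for fixed $\alpha$ and $\beta$.

### 4.3 A necessary and sufficient condition for the existence of a test

**Theorem 10** *The following are equivalent.*

1. *$\mathcal C$ has finite permutation dimension.*
2. *$\limsup_l\Delta_l\le0$.*
3. *The permutation tests based on the training accuracy detect $\mathcal C$.*
4. *Some test, on some number of examples, has level $1/4$ and power $3/4$ against all noise-free $1/3$-alternatives.*

*If $\mathcal C$ has type $(s,t,d)$, then the test in 3 needs at most*
$$K\varepsilon^{-(s+2)}\log(2/\varepsilon)+K\varepsilon^{-2}\log(2/(\alpha\beta))$$
*examples, where $K$ depends only on $s$, $t$ and $d$.*

**Proof** Theorem 5 shows that 1 implies 2. Proposition 9(a) shows that 2 implies 3, and with Theorem 5 it gives the sample size. Clearly 3 implies 4.

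Suppose that the test in 4 uses $n$ examples and that 1 fails. Take a data set as in Definition 2, of size $l\ge3n^2$. Its chance level is at most $2/3$, so every $P_\pi$ is a noise-free $1/3$-alternative. The comparison in the proof of Proposition 9(b) gives $3/4\le1/4+1/3$, which is false. □

### 4.4 The cross-validation error as the statistic

**Theorem 11** *The permutation tests based on cross-validated accuracies detect $\mathcal C$ if and only if $\mathcal C$ has finite permutation dimension and is $k$-list learnable for some $k$.*

**Proof** *Necessity.* The permutation dimension is finite by Theorem 10. Suppose that every $k$-DS dimension is infinite. Fix a cross-validated accuracy on $l$ examples, and let $N$ be the total number of hold-out predictions it makes.

For large $k$ and $m$, take $x_1,\dots,x_m$ and $\mathcal B$ as in Definition 3. Draw $b$ uniformly from $\mathcal B$, and let $P_b$ be uniform on the pairs $(x_i,b_i)$. Given the other coordinates, $b_i$ is uniform on more than $k$ values. Therefore
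$$\mathbb E\,p(P_b)^2\le\mathbb E\sum_aP_b(y=a)^2\le\frac1m+\frac1k.$$
So $P_b$ is a $1/2$-alternative except with probability $4/m+4/k$.

Except with probability $l^2/m$, the sampled points are distinct. In that case each hold-out prediction is correct with probability at most $1/k$. With probability at least $1-l^2/m-N/k$, the statistic is therefore zero and the p-value is one. Letting $k$ and $m$ grow, we find $1/2$-alternatives against which the power is arbitrarily small.

*Sufficiency.* Fix $\varepsilon,\alpha,\beta$. We use a single split, with the hold-out set much larger than the training set.

Suppose first that $\mathcal Y$ has $q<\infty$ elements, and let $\mathcal C$ have type $(s,t,d)$. By the pigeonhole principle its Natarajan dimension is less than $dq^2$. Empirical accuracies then converge uniformly over $\mathcal C$ and $P$ (Natarajan, 1989; Ben-David et al., 1995). Train by maximizing the empirical accuracy. With probability at least $1-\beta$, the hold-out accuracy is at least $p(P)+3\varepsilon/4$ and $\hat p(S)\le p(P)+\varepsilon/8$.

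Now permute the labels, and condition on the values of $\pi$ on the training set. The classifier is then fixed. Its mean hold-out accuracy is at most $p(P)+\varepsilon/4$, provided the training fraction is small. By (1), the p-value is at most $\alpha$ for a large hold-out set.

Suppose next that $\mathcal Y$ is infinite. The algorithm divides its training set into three blocks.

- On the first block, of size $n_1$, it runs the test of Theorem 10, with a small level $\alpha'$ and power $1-\beta/4$. If that test does not reject, it outputs a constant label, drawn uniformly from a fixed set of $q$ labels.
- Otherwise it runs the list learner, tuned to error $1/2$ and confidence $1-\beta/8$, on all subsequences of the second block that have the required length. It splits each output into $k$ classifiers.
- It outputs the classifier from this finite pool that is most accurate on the third block.

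Let $c$ witness that $P$ is an $\varepsilon$-alternative. The examples with $c(x)=y$ have probability at least $\varepsilon$, and they are i.i.d. from a noise-free distribution. For a large second block, the pool therefore contains a classifier of accuracy at least $\varepsilon/(2k)$, except with probability $\beta/6$. For a large third block and hold-out set, the statistic $T(S)$ is then at least $\eta=\varepsilon/(4k)$ with probability at least $1-\beta/2$.

Except with probability $n_1^2/l$, the permutation $\pi$ maps the first block outside itself. The permuted first block is then an i.i.d. sample from the product of the marginals of $P$. Averaging over the data, the seed and $\pi$ gives
$$\mathbb E\,T(S^\pi)\le\alpha'+n_1^2/l+1/q.$$
Choose $\alpha'$, and then $q$ and $l$, so that the right side is at most $\eta\alpha\beta/2$. By Markov's inequality, applied twice, $\mathbb P_\pi(T(S^\pi)\ge\eta)\le\alpha$ with probability at least $1-\beta/2$. The power is therefore at least $1-\beta$. □

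### 4.5 Optimality of the rates

**Theorem 12** *For every $s\ge2$ and $\gamma_0>0$ there are $t$ and $d$ such that:*

*(a) some family of type $(s,t,d)$ has $\Delta_l\ge l^{-1/(s+2)-\gamma_0}$ for infinitely many $l$;*

*(b) for some family of type $(s,t,d)$ and some sequence $\varepsilon\to0$, no test on at most $\varepsilon^{-(s+1)+\gamma_0}$ examples has level $1/4$ and power $3/4$ against all $\varepsilon$-alternatives.*

**Proof** Fix a small $\gamma\in(0,1/4)$, and let $q$ be large. Choose a prime $R$ such that $\xi=R/q$ lies between $\frac12q^{-1/s-\gamma}$ and $q^{-1/s-\gamma}$. Take $N$ points, where $N$ is bounded by a fixed power of $q$. Give each point $x$ an independent uniformly random list $\Gamma(x)$ of $R$ labels from $[q]$, and also a private label $\star_x$. All classifiers below satisfy $c(x)\in\Gamma(x)\cup\{\star_x\}$.

The probability that some $s$ lists share $t$ labels is at most $N^s(q\xi^s)^t\le N^sq^{-s\gamma t}$. This tends to zero for a large constant $t$. Outside this event, no wide board has all its assignments realized.

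We construct one family for each large $q$, with the same $t$ and $d$. To combine them, use disjoint points and labels, and let each classifier use private labels outside its own part. This preserves the type.

(a) Let $N=q\lfloor q^{1/s}\rfloor$ and $d>2/\gamma$. Admit every classifier $c$ with the following property: for all $a\ne b$ in $[q]$, fewer than $d$ points have both $c(x)=a$ and $b\in\Gamma(x)$. Then no narrow board has all its assignments realized.

Let $r=\lceil1/\xi\rceil$ and $l=Nr$. Let $S$ contain each point $r$ times and each label of $[q]$ equally often. Define $c_\pi(x)$ to be the first of the $r$ labels given to $x$ by $\pi$ that lies in $\Gamma(x)$, or $\star_x$ if there is none.

With probability $1-O(r/q)$, at least $r/2$ of these $r$ labels are distinct. In that case they all miss $\Gamma(x)$ with probability at most $(1-\xi)^{r/2}\le e^{-1/2}$. So $c_\pi(x)\ne\star_x$ with probability at least $1/3$, and each such point contributes a correctly labeled example. The probability that $c_\pi$ is not admitted is at most
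$$q^2N^d(r/q)^d\xi^{2d}\le q^2(2q^{-\gamma})^d\to0.$$
Hence some choice of lists gives a family of type $(s,t,d)$ with
$$\Delta_l\ge\frac1{4r}-\frac1q\ge\frac{\xi}{10}.$$
Here $\xi\asymp q^{-1/s-\gamma}$ and $l\asymp q^{1+2/s+\gamma}$. The ratio of the exponents tends to $-1/(s+2)$ as $\gamma\to0$, which proves (a).

(b) Fix an integer $j>1/\gamma$, and then a large integer $n$. The points are the pairs $x=(u,z)\in\mathbb F_R^n\times\mathbb F_R$. Put $X_a=\{x:a\in\Gamma(x)\}$. For a tuple $g=(g_a)_{a\in[q]}$ of affine functions on $\mathbb F_R^n$, let
$$X_a^g=\{(u,z)\in X_a:z=g_a(u)\}.$$
Let $c_g(x)=a$ if $a$ is the only label with $x\in X_a^g$, and let $c_g(x)=\star_x$ if there is no such label. The family consists of all the $c_g$.

If every assignment of a narrow board is realized, then its points are shattered by graphs of affine functions. Their coordinates $u$ are then affinely independent. So we may take $d=n+2$.

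For large $n$ we have $N\ge q^8$. By Chernoff's inequality and a union bound over labels and affine functions, we may fix the lists so that the family has type $(s,t,d)$ and, for all $a$ and $g$,
$$|X_a|\le2\xi N,\qquad X_a^g\neq\emptyset,\qquad |X_a|/|X_a^g|\ge(1-q^{-3})R.$$

Define $P_g$ as follows. Draw the label $a$ uniformly from $[q]$. With probability $|X_a|/N$, draw $x$ uniformly from $X_a^g$. Otherwise draw $x$ uniformly from the complement of $X_a$. Let $P_0$ be the uniform product distribution. The density of $P_g$ with respect to $P_0$ equals one when $x\notin X_a$. When $x\in X_a$, it is at least $(1-q^{-3})R\cdot\mathbf 1\{z=g_a(u)\}$.

Choose $g$ uniformly at random. Each point lies in exactly one $X_a^g$ with probability $(1-1/R)^{R-1}\ge1/e$. These events are pairwise independent for points with different $u$. By Chebyshev's inequality, with probability tending to one, at least $N/3$ points have this property. Then $c_g$ has accuracy at least $(1-q^{-3})\xi/3$, while the chance level is $1/q$. So $P_g$ is a $(\xi/4)$-alternative.

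Now draw $l=\lfloor q^{1-\gamma}/\xi\rfloor\le q^2$ examples from $P_0$. Call an example $(x,a)$ *listed* if $x\in X_a$. The probability that some label has $j$ listed examples is at most $q(2q^{-\gamma})^j\to0$. The probability that some $j$ sampled vectors $u$ are affinely dependent is at most $l^jjR^{j-n}$, which tends to zero for large $n$.

Outside these two events, the values $g_a(u)$ at the listed examples are independent and uniform. The likelihood ratio of the sample, averaged over $g$, is then at least $(1-q^{-3})^l\to1$. Hence the mixture of the laws $P_g^{\,l}$ is within total variation distance $o(1)$ of $P_0^{\,l}$. No test on $l$ or fewer examples can have the required level and power.

With $\varepsilon=\xi/4$ we have $l\asymp\varepsilon^{-1-(1-\gamma)/(1/s+\gamma)}$. The exponent tends to $-(s+1)$ as $\gamma\to0$. □

### 4.6 Comments on the results

The constant in Theorem 5 is large. For a fixed number of classes, the usual VC argument gives the better rate $l^{-1/2}$. The point of Theorem 5 is that it is uniform in the number of classes, and Theorem 12 shows that this uniformity must cost a slower rate.

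The algorithm in the sufficiency part of Theorem 11 serves only to locate the boundary, and we do not propose it for practice. The necessity part applies to every algorithm. It also applies if only the hold-out labels are permuted.

## 5. Conclusion and Open Problems

With arbitrarily many classes, learnability, significance by cross-validation, and significance by any test are three different properties. Each has a combinatorial characterization, and the permutation test based on the training error attains the weakest of the three whenever it holds. The following questions remain.

1. *The minimax exponent.* For a given $s$, the worst-case sample size exponent of the best test lies between $s+1$ and $s+2$. We have not determined it.
2. *Dependence on the dimension alone.* The lower bounds take $t$ and $d$ much larger than $s$. The exact rate for $s=t=d$ is open.
3. *Other losses.* It would be useful to have a corresponding characterization for structured prediction, where a wrong label can earn partial credit.

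## References

J. Balogh, R. Morris, and W. Samotij. Independent sets in hypergraphs. *Journal of the American Mathematical Society*, 28:669–709, 2015.

S. Ben-David, N. Cesa-Bianchi, D. Haussler, and P. M. Long. Characterizations of learnability for classes of {0,…,n}-valued functions. *Journal of Computer and System Sciences*, 50:74–86, 1995.

N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff. A characterization of multiclass learnability. In *FOCS*, 2022.

M. Campos and W. Samotij. Towards an optimal hypergraph container lemma. arXiv:2408.06617, 2024.

M. Charikar and C. Pabbaraju. A characterization of list learnability. In *STOC*, 2023.

S. Chatterjee. Stein's method for concentration inequalities. *Probability Theory and Related Fields*, 138:305–321, 2007.

J. Cibulka. Maximum size of reverse-free sets of permutations. *SIAM Journal on Discrete Mathematics*, 27, 2013.

A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *COLT*, 2014.

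P. R. Gerber, Y. Han, and Y. Polyanskiy. Minimax optimal testing by classification. In *COLT*, 2023.

P. Golland, F. Liang, S. Mukherjee, and D. Panchenko. Permutation tests for classification. In *COLT*, pages 501–515, 2005, and the extended manuscript of the same title.

R. Holzman, S. Moran, and A. Shlimovich. Uniform laws of large numbers in product spaces. arXiv:2603.24493, 2026.

I. Kim, A. Ramdas, A. Singh, and L. Wasserman. Classification accuracy as a proxy for two-sample testing. *Annals of Statistics*, 49:411–434, 2021.

P. K. Kothari and R. Livni. Improper learning by refuting. In *ITCS*, 2018.

T. Kővári, V. T. Sós, and P. Turán. On a problem of K. Zarankiewicz. *Colloquium Mathematicum*, 3:50–57, 1954.

B. Maurey. Construction de suites symétriques. *Comptes Rendus de l'Académie des Sciences de Paris*, 288:679–681, 1979.

B. K. Natarajan. On learning sets and functions. *Machine Learning*, 4:67–97, 1989.

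D. Saxton and A. Thomason. Hypergraph containers. *Inventiones Mathematicae*, 201:925–992, 2015.

S. Vadhan. On learning vs. refutation. In *COLT*, 2017.
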